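# Sharp thresholds for ordinal violations in the best-worst method and other acyclic comparison designs

Claude

*Autonomous unpublished manuscript*

> "*It is widely agreed that the number of rank reversals is an important consideration when choosing a weight vector.*" (Furtado and Johnson, 2026, Section 1)

**Abstract.** Csató (2025) has shown that the logarithmic least squares priorities reverse no preference in a best-worst method matrix if all preference intensities lie between $p>1$ and $p^3$. We strengthen this cube rule in three directions. First, the exponent 3 is exact for every equitably efficient weighting method, in particular, whenever the sum of an increasing, strictly convex function of the absolute logarithmic errors is minimised. Second, for at least four alternatives, a closed-form method raises the exponent to 5, and no method invariant to row multiplication does better. Third, we consider every connected acyclic system of strict preferences that is not a tree. The exact exponent of the lexicographic minimax method is given by a formula over the cycles of the comparison graph, and it can exceed 3 with quadratically many comparisons. In contrast, logarithmic least squares can satisfy the cube rule only if the $n$ alternatives are linked by at most $2n-2$ comparisons.

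***MSC* class:** 05C20, 90B50, 91B08

***JEL* classification number:** C44, D71

## 1 Introduction

A decision-maker who prefers one alternative to another expects it to receive the greater weight. If the numerical comparisons are inconsistent, the derived priorities may disappoint this expectation even when the stated preferences are acyclic.

Such an ordinal violation is especially visible in the best-worst method of Rezaei (2015). Here the top and the bottom of the ranking are named in advance, and only the $2n-3$ comparisons involving them are collected.

### 1.1 Prioritisation techniques

The first models of the best-worst method minimise the largest of certain deviations (Rezaei, 2015, 2016). Brunelli and Rezaei (2019) measure the deviations multiplicatively, and Ratandhara and Kumar (2024) solve this model analytically. Tu et al. (2023) and Xu and Wang (2024) regard the answers as an incomplete pairwise comparison matrix. This makes the logarithmic least squares method (LLSM) available, whose solution is unique on a connected comparison graph (Bozóki et al., 2010).

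### 1.2 Known guarantees against ordinal violations

The closest work is Csató (2025). Let every preference intensity in a best-worst method matrix be at least $p>1$. According to its Theorem 1, LLSM reverses no preference if the intensities are at most $p^3$. Its Theorem 2 allows $p^{3+4/(n-3)}$ if the best-to-worst comparison is the largest entry. The survey of Csató and Bozóki (2026, Section 4.2) reports the same two bounds.

Other structures have also been investigated. Csató and Rónyai (2016) find acyclic preferences of equal intensity that are violated by LLSM and by the eigenvector method. Csató (2024) proves that a lexicographic completion, based on triads, removes this problem for equal intensities. Faramondi et al. (2020) impose ordinal constraints explicitly. For complete matrices, Kułakowski et al. (2019) give sufficient conditions for order preservation, and Furtado and Johnson (2026) characterise rank reversals among Pareto efficient vectors.

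### 1.3 The research gap

The cube rule concerns one weighting method on one pattern of comparisons, and Csató (2025) asks for analogous results on other methods. Is the exponent 3 specific to least squares? What is the greatest exponent that a reasonable method can achieve? Which other patterns of comparisons admit such a rule? To our knowledge, these questions are unanswered.

### 1.4 Main contributions

Assume that all preferences are strict, with intensities in $[p,p^\kappa]$. For best-worst method matrices, we prove the following.

- Every equitably efficient weight vector avoids ordinal violations if $\kappa<3$, while all of them fail on a common matrix if $\kappa\ge3$ (Theorem 1). The cube rule for LLSM is a special case.
- If $n\ge4$ and the best-to-worst comparison is the largest entry, the exact exponent is found for each $L_q$ norm of the logarithmic errors, $1<q<\infty$. For the lexicographic minimax method, it equals 5 (Theorem 2).
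- If $n\ge4$, a closed-form method attains the exponent 5 without this extra assumption, which is optimal among methods invariant to row multiplication (Theorem 3).

Now take any connected acyclic system of $m\ge n$ preferences.

- The exact exponent of the lexicographic minimax method is $1+2\min \ell/(k-1)$, where the minimum is over the cycles with $k\ge2$ forward and $\ell$ backward arcs. No invariant method improves on it simultaneously for the given system and all its rotations (Theorem 4).
- The exponent of LLSM is at most $1+m/(m-n+1)$, with equality for graded complete bipartite designs (Theorem 5).

### 1.5 Practical relevance

On the integer scale $2,\dots,9$, the existing guarantee covers the whole scale only if the best-to-worst comparison is the largest entry and $n\le26$. The lexicographic minimax method removes the second restriction, and the method of Theorem 3 removes both. Theorem 4 can also be applied before any answer is known, because the list of questions alone determines a safe range for all acyclic answers.

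### 1.6 Structure

Section 2 introduces the weighting methods and two lemmas. Section 3 contains the theorems and their proofs. Section 4 compares them and lists limitations and open questions.

## 2 Priorities from acyclic pairwise comparisons

Let $\mathbf A=[a_{ij}]$ be an incomplete pairwise comparison matrix of order $n\ge3$. Its known entries are positive, satisfy $a_{ji}=1/a_{ij}$, and differ from 1 outside the diagonal. Its *design* $G$ is the directed graph with an arc $i\to j$ whenever $a_{ij}>1$. Throughout, $G$ has no directed cycle, its underlying undirected *comparison graph* is connected, and it has $m\ge n$ arcs. Trees are omitted because their comparisons can be reproduced exactly.

A *cycle* $C$ is a simple cycle of the comparison graph together with a direction of traversal. It has $k(C)\ge1$ forward and $\ell(C)\ge1$ backward arcs, and $|C|=k(C)+\ell(C)$. A design is *graded* if the alternatives can be placed on levels such that every arc descends exactly one level.

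For $p>1$ and $\kappa\ge1$, let $\mathcal A(G,p,\kappa)$ be the set of matrices with design $G$ and $p\le a_{ij}\le p^\kappa$ on every arc. For a weight vector $\mathbf w$, considered up to a positive factor, write
$$x_{ij}=\log_p a_{ij},\qquad y_i=\log_p w_i,\qquad r_{ij}=x_{ij}-y_i+y_j .$$
Both $x$ and the *error* $r$ are antisymmetric, and they have the same sum around every cycle.

The arc $i\to j$ shows an *ordinal violation* if $w_i\le w_j$, that is, if $r_{ij}\ge x_{ij}$. A method is *safe* on a set of matrices if it produces no ordinal violation for any of them. It has *threshold* $\theta$ on $G$ if, for every $p>1$, it is safe on $\mathcal A(G,p,\kappa)$ exactly when $\kappa<\theta$. It satisfies the *cube rule* on $G$ if it is safe for all $p>1$ and $\kappa<3$.

A *shift* by $\eta\in\mathbb R^n$ replaces $x_{ij}$ with $x_{ij}+\eta_i-\eta_j$. A method is *invariant to row multiplication* (Csató, 2017), or simply *invariant*, if this changes $y$ to $y+\eta$, up to a constant. Equivalently, shifts leave its errors unchanged. LLSM and the eigenvector method are invariant.

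Let $T_\nu(y)$ be the sum of the $\nu$ largest absolute errors on the $m$ arcs. The vector $y'$ *dominates* $y$ if $T_\nu(y')\le T_\nu(y)$ for all $\nu$, with at least one strict inequality. An undominated vector is *equitably efficient* (Kostreva and Ogryczak, 1999). Any nonempty sequence of the following operations on the absolute errors yields domination:

- a *reduction*, which decreases one of them;
- a *transfer*, which replaces $u>v$ with $u-\varepsilon\ge v+\varepsilon$ for some $\varepsilon>0$.

If $\varphi$ is strictly increasing and strictly convex on $[0,\infty)$, then domination strictly decreases $\sum_e\varphi(|r_e|)$ (Marshall et al., 2011, Chapter 3). Hence every minimiser of such a sum is equitably efficient. The choice $\varphi(z)=z^q$ with $1<q<\infty$ defines the *$L_q$ method*, and $q=2$ gives LLSM.

The *lexicographic minimax method* (LMM) minimises the largest absolute error, then the second largest, and so on. Equivalently, it minimises $(T_1,\dots,T_m)$ lexicographically. This is the strict Chebyshev approximation of Rice (1962), and it refines the model of Brunelli and Rezaei (2019).

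A solution exists because the sublevel sets of $T_1$ are compact once $y_1=0$ is fixed. It is also unique. Indeed, each $T_\nu$ is convex, so the midpoint of two solutions is a solution. The three error vectors then have the same Euclidean norm, hence they coincide. Clearly, LMM is invariant and equitably efficient.

The first assertion below is a known property of max-balanced flows (Schneider and Schneider, 1991; Rothblum et al., 1992). A proof is included for completeness.

**Lemma 1.** *For the LMM priorities, every step $(i,j)$ with $r_{ij}>0$ lies on a cycle all of whose steps $(g,h)$ satisfy $r_{gh}\ge r_{ij}$. Consequently, if LMM violates an arc $e$ of a matrix in $\mathcal A(G,p,\kappa)$, then $e$ is a forward arc of a cycle $C$ with*
$$\sum_{(g,h)\in C\setminus\{e\}}x_{gh}\ \ge\ |C|-1. \tag{1}$$

*Proof.* Put $\rho=r_{ij}$, and let $U$ consist of $j$ and the alternatives reachable from it by steps with error at least $\rho$. If $i\in U$, a simple path of such steps from $j$ to $i$ closes the required cycle. This path has at least two steps because $r_{ji}<0$.

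Suppose that $i\notin U$. Every known comparison with $h\notin U$ and $g\in U$ has $r_{hg}>-\rho$. Decreasing $y$ on $U$ by a small $\varepsilon>0$ decreases these errors by $\varepsilon$ and affects no other comparison. Those with absolute value below $\rho$ stay below $\rho$. The rest, including $r_{ij}$, are positive, so their absolute values fall. This contradicts lexicographic optimality.

If $e$ is violated, then $r_e\ge x_e\ge1$. On the cycle just found,
$$\sum_{C\setminus\{e\}}x=\sum_{C\setminus\{e\}}r+(r_e-x_e)\ge|C|-1. \qquad\square$$

The *best-worst design* has the arc $B\to W$, and the arcs $B\to j\to W$ for each $j\ne B,W$. Let $\mathcal B(p,\kappa)$ be the union of the corresponding sets $\mathcal A(G,p,\kappa)$ over all choices of $B$ and $W$. We abbreviate
$$b_j=x_{Bj},\quad c_j=x_{jW},\quad s_j=b_j+c_j,\quad d=x_{BW},\quad D=y_B-y_W,\quad H=\max_j|b_j-c_j| .$$
Note that $H\le\kappa-1$.

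**Lemma 2.** *An equitably efficient vector of a best-worst method matrix satisfies*
$$r_{Bj}=r_{jW}=(s_j-D)/2\qquad\text{for all } j\ne B,W. \tag{2}$$
*Any vector satisfying (2) is free of ordinal violations if and only if $D>H$. It has $w_B\ge w_j\ge w_W$ for all $j$ if and only if $D\ge H$.*

*Proof.* The value of $y_j$ affects only $r_{Bj}$ and $r_{jW}$, whose sum is $s_j-D$. If they differ, equalising them amounts to a transfer, to reductions, or to both. This proves (2). The other claims follow because (2) gives $y_B-y_j=(D+b_j-c_j)/2$ and $y_j-y_W=(D-b_j+c_j)/2$. $\square$

## 3 The main results

We begin with best-worst method matrices and then turn to arbitrary designs. The proofs in Csató (2025) use the explicit solution of LLSM. The first theorem shows that the cube rule needs only a preference for smaller and more evenly spread errors.

**Theorem 1.** *Let $n\ge3$ and $p>1$.*

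*(a) If $\kappa<3$, no equitably efficient vector of a matrix in $\mathcal B(p,\kappa)$ shows an ordinal violation. If $\kappa=3$, every such vector still satisfies $w_B\ge w_j\ge w_W$ for all $j$.*

*(b) If $\kappa\ge3$, there are a matrix in $\mathcal B(p,\kappa)$ and an alternative $j\ne B,W$ such that every equitably efficient vector has $w_j\ge w_B$. The inequality is strict if $\kappa>3$.*

*Proof.* (a) Suppose that the claim fails. By Lemma 2, either $D\le H<2$ or $D<H\le2$. Thus $D<2$, so all errors in (2) are positive and $r_{BW}=d-D>-1$. If $j$ attains the maximum defining $H$, then
$$r_{Bj}=r_{jW}\ge(s_j-H)/2=\min\{b_j,c_j\}\ge1 .$$

Increase $y_B$ and decrease $y_W$ by a small $\varepsilon>0$. Each error in (2) falls by $\varepsilon$, and $r_{BW}$ falls by $2\varepsilon$. If $r_{BW}>0$, all absolute errors are reduced. Otherwise, $|r_{BW}|<1$ grows by $2\varepsilon$. This is the effect of two transfers, one from $r_{Bj}$ and one from $r_{jW}$, and all remaining changes are reductions. In both cases, the original vector is dominated, a contradiction.

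(b) Take $b_j=d=1$, $c_j=\kappa$, and $b_i=c_i=(3+\kappa)/6\in[1,\kappa]$ for $i\ne B,W,j$. Every vector satisfies $r_{Bj}+r_{jW}+r_{WB}=\kappa$, whence $T_\nu\ge\min\{\nu,3\}\kappa/3$. Equality holds for all $\nu$ exactly if these three errors equal $\kappa/3$ and the others vanish. This is achieved by (2) with $D=1+\kappa/3$. The resulting vector dominates all others, and it has $y_B-y_j=1-\kappa/3$. $\square$

**Remark 1.** For LLSM, part (a) is Theorem 1 of Csató (2025). Part (b) shows that a tie may occur at the endpoint $p^3$. Since ties count as violations, our thresholds involve strict inequalities.

The methods cease to behave alike if the best-to-worst comparison is required to be the strongest.

**Theorem 2.** *Let $n\ge4$ and $p>1$, and consider the matrices in $\mathcal B(p,\kappa)$ where no entry exceeds $a_{BW}$.*

*(a) For $1<q<\infty$, the $L_q$ method is safe on this set if and only if*
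$$\kappa<3+2\left(\frac{2}{n-3}\right)^{1/(q-1)} .$$

*(b) LMM is safe on this set if and only if $\kappa<5$.*

*Proof.* (a) Put $\psi(z)=\operatorname{sgn}(z)|z|^{q-1}$. By (2), $D$ minimises $|d-D|^q+2\sum_i|(s_i-D)/2|^q$. Therefore, it is the root of the strictly decreasing function
$$F(z)=\psi(d-z)+\sum_{i\ne B,W}\psi\big((s_i-z)/2\big).$$
By Lemma 2, there is no violation if and only if $F(H)>0$.

Let $j$ attain $H$. As $d\ge\max\{b_j,c_j\}$, both $d-H$ and $(s_j-H)/2$ are at least $\min\{b_j,c_j\}\ge1$. Moreover, $s_i-H\ge3-\kappa$ for every $i$. Hence
$$F(H)\ge2-(n-3)\,\psi\big((\kappa-3)/2\big),$$
with equality if $b_j=1$, $c_j=d=\kappa$, and $b_i=c_i=1$ for $i\ne j$. The right-hand side is positive exactly under the stated condition.

(b) Suppose that an arc is violated, and take the cycle in (1). The cycles of the best-worst design are triangles on $B,j,W$ and quadrilaterals on $B,j,W,i$. For a triangle, the left-hand side of (1) is $c_j-d$, $b_j-d$ or $-s_j$, none of which is positive. For a quadrilateral, it is at most $\kappa-2$, so (1) forces $\kappa\ge5$.

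Conversely, take the extremal matrix of part (a) with $\kappa=5$. The vector $y_B=y_j=4$, $y_W=0$, $y_i=2$ has all absolute errors equal to 1. For every vector, the errors around $B,j,W,i$ sum to 4. Thus all four equal 1 under LMM, and $r_{Bj}=b_j$ is a violation. $\square$

The case $q=2$ recovers the exponent $3+4/(n-3)$ of Csató (2025). The exponent of LMM is greater whenever $n\ge6$.

By Theorem 1(b), passing $p^3$ without an assumption on $a_{BW}$ requires a method that is not equitably efficient. Define the *midrange method* by
$$w_B=\Big(\max_j a_{Bj}a_{jW}\cdot\min_j a_{Bj}a_{jW}\Big)^{1/4},\qquad w_W=\frac1{w_B},\qquad w_j=\sqrt{a_{jB}a_{jW}}, \tag{3}$$
where $j\ne B,W$. Exchanging the names $B$ and $W$ leaves (3) unchanged, so the method does not use the knowledge of which one is the best. It reproduces consistent matrices exactly.

**Theorem 3.** *Let $n\ge4$ and $p>1$.*

*(a) The midrange method is invariant, and it is safe on $\mathcal B(p,\kappa)$ for every $\kappa<5$.*

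*(b) No invariant method is safe on $\mathcal B(p,5)$.*

*Proof.* (a) The vector (3) satisfies (2) with $D=(\max_js_j+\min_js_j)/2$. A shift adds $\eta_B-\eta_W$ to $d$, to every $s_j$, and hence to $D$. Thus it preserves the errors.

If $j$ attains $H$, then $s_j\ge2+H$. Since $\min_is_i\ge2$ and $H<4$, we obtain $D\ge2+H/2>H$, and Lemma 2 applies.

(b) Fix distinct alternatives $i,j\ne B,W$. Set $d=4$, $b_i=c_i=3$, $b_j=c_j=1$, and $b_g=c_g=2$ for all other $g$. The errors of the method satisfy
$$r_{Bi}+r_{iW}+r_{Wj}+r_{jB}=4,$$
so one of them is at least 1. By invariance, it suffices to find, for each of these four steps, a shifted matrix in $\mathcal B(p,5)$ where the step has value 1.

The shifts $\eta_i=\pm2$ give $(x_{Bi},x_{iW})=(1,5)$ and $(5,1)$, and change nothing else.

The shift $\eta_B=-4$, $\eta_W=4$ makes $W$ the best and $B$ the worst alternative, with
$$x_{WB}=4,\qquad x_{Wi}=x_{iB}=1,\qquad x_{Wj}=x_{jB}=3,\qquad x_{Wg}=x_{gB}=2 .$$
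The further shifts $\eta_j=\pm2$ give $(x_{Wj},x_{jB})=(1,5)$ and $(5,1)$. $\square$

**Example 1.** Example 1 of Csató (2025) has $n=6$, $B=1$, $W=6$ and $a_{26}=9$, while all other intensities equal 2. LLSM ranks the second alternative first. Formula (3) gives $\mathbf w\approx(2.913,\ 2.121,\ 1,\ 1,\ 1,\ 0.343)$, which respects every preference.

Since $9<2^5$, Theorems 2 and 3 have the following consequence.

**Corollary 1.** *Let $n\ge4$, and let all intensities of a best-worst method matrix lie in $[2,9]$. The midrange method shows no ordinal violation. Neither does LMM, provided that no entry exceeds $a_{BW}$.*

Consider now an arbitrary design $G$. Every cycle has at least two forward arcs in one of its two directions, so we can define
$$\theta(G)=1+2\min_{C:\ k(C)\ge2}\ \frac{\ell(C)}{k(C)-1}. \tag{4}$$
The related ratio $k(C)/\ell(C)$, and the path-length argument used below to construct potentials, appear in the colouring theorem of Minty (1962).

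A *rotation* of $G$ is obtained by choosing a possibly empty set $U$ of alternatives that no arc enters, and reversing all arcs that leave $U$ (compare Pretzel, 1986). The result is acyclic, as all arcs between $U$ and its complement still have a common direction. A cycle enters $U$ as often as it leaves it, so rotations preserve $k(C)$, $\ell(C)$ and $\theta(G)$.

**Theorem 4.** *Let $G$ be a connected acyclic design with $m\ge n$ arcs.*

*(a) The threshold of LMM on $G$ is $\theta(G)$.*

*(b) For every $p>1$ and every invariant method defined on the matrices with the comparison graph of $G$, there is a rotation $G'$ of $G$ such that the method is not safe on $\mathcal A(G',p,\theta(G))$.*

*Proof.* *Step 1: LMM is safe below $\theta(G)$.* If LMM violates an arc of a matrix in $\mathcal A(G,p,\kappa)$, then (1) gives a cycle with
$$(k-1)\kappa-\ell\ge k+\ell-1,\qquad\text{that is,}\qquad (k-1)(\kappa-1)\ge2\ell .$$
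Since $\ell\ge1$, this implies $k\ge2$ and $\kappa\ge\theta(G)$.

In the remaining steps, $\kappa=\theta(G)$ and $t=\kappa-1$. Then
$$(k(C')-1)\,t\le2\ell(C')\qquad\text{for every cycle } C'. \tag{5}$$
Fix a cycle $C$ with equality in (5), and a forward arc $e$ of $C$.

*Step 2: an auxiliary vector.* On the arcs $g\to h$ of $C$, prescribe
$$y_g-y_h=\begin{cases}0&\text{on } e,\\ t&\text{on the other forward arcs},\\ 2&\text{on the backward arcs}.\end{cases}$$
This is possible because $(k(C)-1)t=2\ell(C)$. We extend $y$ to all alternatives so that
$$0\le y_g-y_h\le t+2\qquad\text{on every arc } g\to h. \tag{6}$$

Give a step length $t+2$ if it follows an arc, and length 0 if it goes against an arc. We claim that any path $Q$ from a vertex $\alpha$ of $C$ to another vertex $\beta$ of $C$ has length at least $y_\alpha-y_\beta$. By splitting $Q$, we may assume that it has no inner vertex on $C$. The claim is clear if $Q$ is an edge of $C$.

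Otherwise, follow $C$ from $\alpha$ to $\beta$, passing $k_1$ forward and $\ell_1$ backward arcs. Let $Q$ have $k_2$ forward and $\ell_2$ backward arcs. Returning to $\alpha$ along $Q$ closes a cycle with $k_1+\ell_2$ forward and $\ell_1+k_2$ backward arcs. By (5) and $k_2+\ell_2\ge1$,
$$y_\alpha-y_\beta\le k_1t-2\ell_1\le2k_2+(1-\ell_2)t\le k_2(t+2),$$
which proves the claim.

Let $\delta(g,\beta)$ be the length of a shortest path from $g$ to $\beta$, and put $y_g=\min_{\beta\in C}\{\delta(g,\beta)+y_\beta\}$. By the claim, this agrees with the prescribed values on $C$. By the triangle inequality, $y_g-y_h$ is at most the length of the step $(g,h)$. Applying this to both directions of an arc gives (6).

*Step 3: LMM is not safe at $\theta(G)$.* Set $x=1$ on $e$ and on the backward arcs of $C$, and $x=\kappa$ on its other forward arcs. On any remaining arc $g\to h$, let $x_{gh}$ be the point of $[1,\kappa]$ nearest to $y_g-y_h$. This defines a matrix in $\mathcal A(G,p,\kappa)$.

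For the vector of Step 2, every step of $C$ has error 1. All other absolute errors are at most 1 by (6), since $t+2=\kappa+1$. Therefore, the LMM errors are at most 1 in absolute value as well. Their sum around $C$ is $|C|$, so each of them equals 1 along $C$. In particular, $r_e=1=x_e$, and $e$ is violated. This completes (a).

*Step 4: invariant methods.* Put $N=|C|$. Number the alternatives so that $C$ visits $1,2,\dots,N$ in this order and $e$ is the arc $N\to1$. On each arc $g\to h$, set $x_{gh}=\kappa$ if $g<h$, and $x_{gh}=1$ if $g>h$. The sum of $x$ around $C$ is
$$1+(k(C)-1)\kappa-\ell(C)=N .$$
Hence the method gives an error of at least 1 to some step of $C$. If this step is $e$, it is violated. Otherwise, $r_{i,i+1}\ge1$ for some $i<N$.

Shift by $\eta=-t$ on $\{1,\dots,i\}$ and $\eta=0$ elsewhere. Arcs leaving this set change from $\kappa$ to 1, and arcs entering it change from 1 to $\kappa$. The new matrix belongs to $\mathcal A(G,p,\kappa)$ and has the same errors. If $i\to i+1$ is an arc, it now has value 1 and is violated.

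If $i+1\to i$ is an arc, it now has value $\kappa$. Let $U$ consist of $i+1$ and all alternatives with a directed path to $i+1$. No arc enters $U$, and $i\notin U$ by acyclicity. Shift further by $-(\kappa+1)$ on $U$. An arc of value $\xi$ that leaves $U$ becomes a reversed arc of value $\kappa+1-\xi\in[1,\kappa]$. We obtain a matrix in $\mathcal A(G',p,\kappa)$ for a rotation $G'$, with $x_{i,i+1}=1\le r_{i,i+1}$. This is a violation. $\square$

**Corollary 2.**

*(a) LMM satisfies the cube rule on a design if and only if $|k(C)-\ell(C)|\le1$ for every cycle $C$. This includes the best-worst design and all graded designs.*

*(b) Let the longest cycle of a connected comparison graph have length $N$. If $\kappa<N/(N-2)$, then LMM is safe on $\mathcal A(G,p,\kappa)$ for all acyclic orientations $G$ of the graph. No invariant method has this property for $\kappa=N/(N-2)$.*

*Proof.* By (4), $\theta(G)\ge3$ means that $k(C)-1\le\ell(C)$ for both directions of every cycle. In a graded design, $k(C)=\ell(C)$. This gives (a).

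For (b), note that $\ell(C)/(k(C)-1)\ge1/(N-2)$ whenever $k(C)\ge2$. Equality holds if the orientation comes from a ranking that follows a longest cycle. Both claims now follow from Theorem 4. $\square$

A graded design may have $\lfloor n^2/4\rfloor$ arcs. The last theorem shows that LLSM cannot satisfy the cube rule on designs of comparable density.

Let $\mathbf P$ be the orthogonal projection of $\mathbb R^m$ onto the $(n-1)$-dimensional space
$$\mathcal D=\{(y_i-y_j)_{i\to j}:\ y\in\mathbb R^n\}.$$
In the theory of electrical networks, $\mathbf P$ is the transfer current matrix, and $\operatorname{tr}\mathbf P=n-1$ is the identity of Foster (1949). Put
$$u_e=\sum_fP_{ef},\qquad v_e=\sum_f\max\{0,-P_{ef}\}.$$

**Theorem 5.** *Let $G$ be a connected acyclic design with $m\ge n$ arcs, and let $p>1$, $\kappa\ge1$.*

*(a) LLSM is safe on $\mathcal A(G,p,\kappa)$ if and only if $u_e>(\kappa-1)v_e$ for every arc $e$.*

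*(b) If LLSM is safe on $\mathcal A(G,p,\kappa)$, then*
$$\kappa<1+\frac{\|\mathbf u\|^2}{m-n+1}\le1+\frac{m}{m-n+1},$$
*and the second inequality is strict unless $G$ is graded.*

*(c) If $G$ is graded and its comparison graph is complete bipartite, the threshold of LLSM equals $1+m/(m-n+1)$.*

*Proof.* (a) The LLSM differences $y_i-y_j$ form the vector $\mathbf{Px}$. The minimum of its coordinate $e$ over $\mathbf x\in[1,\kappa]^m$ is $u_e-(\kappa-1)v_e$.

(b) Put $t=\kappa-1$ and $\gamma_e=1-P_{ee}$. We show that every arc $e=(i\to j)$ satisfies
$$u_e>t\gamma_e. \tag{7}$$

Suppose first that $e$ is the only directed path from $i$ to $j$. Let $U$ consist of $i$ and the alternatives reachable from it by directed paths avoiding $e$. Then $j\notin U$, and $e$ is the only arc leaving $U$. The indicator of $U$ yields a vector in $\mathcal D$ that equals 1 on $e$, $-1$ on the arcs entering $U$, and 0 elsewhere. Since $\mathbf P$ fixes this vector,
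$$1=P_{ee}-\sum_{f\text{ enters }U}P_{ef}\le P_{ee}+v_e .$$
Thus $v_e\ge\gamma_e$, and (7) follows from (a).

Otherwise, a longest directed path $\Pi$ from $i$ to $j$ has $N\ge2$ arcs. Each of them belongs to the first case: if not, $\Pi$ could be lengthened, as every directed walk in $G$ is a path.

Let $\mathbf 1_f$ be the unit vector of arc $f$, and let $\mathbf z=\sum_{f\in\Pi}\mathbf 1_f$. The vector $\mathbf z-\mathbf 1_e$ is orthogonal to $\mathcal D$, so $\|\mathbf{Pz}\|^2=\|\mathbf P\mathbf 1_e\|^2=P_{ee}$. By the Cauchy–Schwarz inequality,
$$N-P_{ee}=\|(\mathbf I-\mathbf P)\mathbf z\|^2\le N\sum_{f\in\Pi}\|(\mathbf I-\mathbf P)\mathbf 1_f\|^2=N\sum_{f\in\Pi}\gamma_f .$$
Hence $\sum_{f\in\Pi}\gamma_f\ge1-P_{ee}/N\ge\gamma_e$. Writing $\mathbf 1$ for the all-ones vector, we have $\mathbf u=\mathbf{P1}\in\mathcal D$, and therefore
$$u_e=\sum_{f\in\Pi}u_f>t\sum_{f\in\Pi}\gamma_f\ge t\gamma_e .$$
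This proves (7). Summing over all arcs gives
$$t(m-n+1)<\mathbf 1^\top\mathbf{P1}=\|\mathbf u\|^2\le m .$$
The last inequality is an equality exactly if $\mathbf 1\in\mathcal D$, that is, if $G$ is graded.

(c) Let the two sides have $n_1$ and $n_2$ alternatives. Assume first that all arcs go from the first side to the second. If $\mathbf x$ is viewed as an $n_1\times n_2$ table, its least squares fit is the row mean plus the column mean minus the grand mean. Consequently, $u_e=1$. Furthermore, $P_{ef}$ is negative only for the $(n_1-1)(n_2-1)$ arcs $f$ disjoint from $e$, where it equals $-1/(n_1n_2)$. Thus $v_e=(m-n+1)/m$.

Reversing arcs changes only the signs of the entries of $\mathbf P$, so it preserves $\sum_f|P_{ef}|=u_e+2v_e$. Every graded orientation has $u_e=1$, and hence the same $v_e$. The claim follows from (a). $\square$

**Corollary 3.** *If LLSM satisfies the cube rule on $G$, then $m\le2n-2$. If, in addition, $G$ is not graded, for example because three alternatives are all compared with each other, then $m\le2n-3$. The first bound is attained for $n=7$. The second is attained by the best-worst design for every $n\ge3$.*

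*Proof.* Letting $\kappa$ tend to 3 in Theorem 5(b) gives $2(m-n+1)\le\|\mathbf u\|^2\le m$, where the last inequality is strict unless $G$ is graded. By Theorem 5(c), three alternatives that are each preferred to the same four others form a design with $m=12$ and threshold 3. The last claim follows from Theorem 1. $\square$

## 4 Discussion

The cube rule of the best-worst method is shared by all equitably efficient priorities. For $n\ge4$, the exact limit of invariant methods on these matrices is the fifth power. The design itself is extremal for LLSM: no design containing a complete triad satisfies the cube rule with more comparisons.

### 4.1 A comparison of the thresholds

Table 1 collects some values given by Theorems 1, 2, 4 and 5. In its last row, the threshold of LLSM tends to 2, whereas that of LMM remains above 3.

*Table 1: Exact thresholds for $n\ge4$. The starred bounds are due to Csató (2025).*

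| Matrices | LLSM | LMM |
|---|---|---|
| Best-worst | $3$ (\*) | $3$ |
| Best-worst, no entry above $a_{BW}$ | $3+4/(n-3)$ (\*) | $5$ |
| Best-worst, $a_{BW}$ omitted | $3+2/(n-3)$ | $5$ |
| Each of $n/2$ alternatives preferred to each of the other $n/2$ | $1+n^2/(n-2)^2$ | $3+4/(n-2)$ |

### 4.2 Limitations

First, indifference between alternatives is excluded. The thresholds are exact for whole ranges of intensities, so a particular matrix outside the range may well be free of violations.

Second, the positive results do not cover the eigenvector method or the models of Rezaei (2015, 2016). The negative results in Theorems 3(b) and 4(b) do apply to the eigenvector method.

Third, the assumptions of these negative results cannot be dropped. Without invariance, every violation can be avoided by imposing the order as a constraint. Theorem 3(a) shows that rotations are needed in Theorem 4(b), since $\theta(G)=3$ for the best-worst design.

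Finally, the midrange method does not use $a_{BW}$. It is optimal with respect to its threshold, and we make no claim about its statistical accuracy.

### 4.3 Open questions

The safe range of the eigenvector method on best-worst method matrices remains to be determined. It would also be interesting to characterise the designs on which all equitably efficient vectors satisfy the cube rule. Finally, we do not know whether, for large $n$, the best-worst design is the only 2-connected design with $2n-3$ comparisons on which LLSM satisfies it.
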